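# The Price of Sparsity for Best-Confidence Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski determined the smallest distortion probability of a data-oblivious random projection and attained it with dense matrices. We determine how closely this optimum can be approached with $s$ non-zero entries per column, when the confidence level is fixed and the tolerance $\epsilon$ tends to zero.

There is a phase transition at distortion probability $2\Phi(-\sqrt3)\approx 8.3\%$. Above it, a constant number of entries per column attains the optimum. Below it no constant does, and the least possible excess is $\Theta(s^{-\beta})$, where $\beta$ is a root of Kummer's function. The exponent is about $1.34$ at $95\%$ confidence and $0.44$ at $99\%$. We also show that the least embedding dimension for distortion probability $\delta$ is $\Theta\big(\epsilon^{-2}(\log\frac1\delta+\frac{1}{\delta\log 2s})\big)$.

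The lower bounds hold for every distribution of sparse matrices. The matching sampler is explicit and uses entries of many different magnitudes.

## 1 Introduction

### 1.1 Background

A matrix $A\in\mathbb R^{n\times m}$ *distorts* $x$ if $\big|\|Ax\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2$. The distributional Johnson–Lindenstrauss problem asks for a random $A$ that rarely distorts any fixed input. Skorski [18] proved that, for $n<m$ and $\epsilon<\frac12$, the best worst-case distortion probability is

$$\delta^{\rm Best}(m,n,\epsilon)=1-\max_\lambda\mathbb P\Big[(1-\epsilon)\lambda\le\mathsf{Beta}\big(\tfrac n2,\tfrac{m-n}2\big)\le(1+\epsilon)\lambda\Big].\tag{1}$$

His optimal matrix is a scaled random orthogonal projection, so each non-zero input coordinate costs $n$ operations.

Call a matrix *$s$-sparse* if every column has at most $s$ non-zero entries. Such a matrix costs $s$ operations per coordinate. Formula (1) lets us ask exactly how much confidence this saving costs.

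### 1.2 Related Work

With $s=1$, hashing with random signs [7] and Chebyshev's inequality give distortion probability at most $2/(n\epsilon^2)$. Li and Liu [13] proved that the resulting dimension has optimal order for $s=1$, in the more general setting of subspace embeddings.

Kane and Nelson [12], improving on [8], obtained $n=O(\epsilon^{-2}\log\frac1\delta)$ with $s=O(\epsilon^{-1}\log\frac1\delta)$. They also showed that the analysis of their constructions is nearly tight, using flat inputs with about $1/(s\epsilon)$ coordinates. Our hard inputs are a randomised, multiscale version of these. Other specific ensembles are analysed in [10, 11].

The lower bound of Nelson and Nguyễn [15] covers arbitrary matrices. It concerns sets of more than $\epsilon^{-2}$ points, so it applies to distributions only when $\delta$ is polynomially small in $\epsilon$. The sharp bounds of [5, 18] do not take sparsity into account. To our knowledge, it was not known whether sparsity independent of $\epsilon$ can approach (1), or whether it can attain it.

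Two ingredients have precedents elsewhere. Spreading a sketch over many scales, so that each input is hard at only a few, is used for $\ell_1$ embeddings [14]. The threshold $\sqrt3$ appears in the work of Bakirov and Székely [3] on Student's test for Gaussian scale mixtures.

## 2 Results

### 2.1 Main Result: Best Confidence under Sparsity

Define

$$\delta_s(m,n,\epsilon)=\inf_{\mathcal A}\ \sup_{x\in\mathbb R^m}\ \mathbb P_{A\sim\mathcal A}[A\text{ distorts }x],$$

where $\mathcal A$ ranges over all distributions of $s$-sparse $n\times m$ matrices. Throughout, $z>0$ and $s$ are fixed while

$$n\to\infty,\qquad \epsilon=z\sqrt{2/n},\qquad m/n\to\infty.\tag{2}$$

Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. By (1) and the central limit theorem,

$$\delta^{\rm Best}(m,n,\epsilon)\to\delta^*(z):=2\Phi(-z).$$

Write $\underline\delta_s(z)$ and $\overline\delta_s(z)$ for the lower and upper limits of $\delta_s(m,n,\epsilon)$. Both are at least $\delta^*(z)$. Kummer's function is ${}_1F_1(a;b;w)=\sum_{k\ge0}\frac{(a)_k}{(b)_k}\frac{w^k}{k!}$.

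**Theorem 1 (Price of Sparsity).**

(a) If $z<\sqrt3$, there is $s_0(z)$ such that $\underline\delta_s(z)=\overline\delta_s(z)=\delta^*(z)$ for all $s\ge s_0(z)$.

(b) If $z>\sqrt3$, the equation
$${}_1F_1\big(-\tfrac\beta2;\tfrac32;\tfrac{z^2}2\big)=0\tag{3}$$
has a unique root $\beta\in(0,2)$. There are constants $c(z),C(z)>0$ such that, for all $s\ge1$,
$$\delta^*(z)+c(z)\,s^{-\beta}\ \le\ \underline\delta_s(z)\ \le\ \overline\delta_s(z)\ \le\ \delta^*(z)+C(z)\,s^{-\beta}.$$

The next result is coarser, but uniform in the confidence level.

**Theorem 2 (High Confidence).** There are absolute constants $c,C>0$ such that, for all $z\ge1$ and $s\ge1$,
$$\frac{c}{z^2\log 2s}\ \le\ \underline\delta_s(z)\ \le\ \overline\delta_s(z)\ \le\ 2e^{-z^2/35}+\frac{C}{z^2\log 2s}.$$

| Dense optimum [18] | Block construction [12], any fixed $s$ | Best $s$-sparse distribution |
|---|---|---|
| $10\%$ | at least $25\%$ | $10\%$ for $s\ge s_0$ |
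| $5\%$ | at least $20\%$ | $5\%+\Theta(s^{-\beta})$, $\beta\approx1.34$ |
| $1\%$ | at least $12\%$ | $1\%+\Theta(s^{-\beta})$, $\beta\approx0.44$ |

*Table 1. Limiting distortion probabilities at equal dimension. The middle column is derived in Section 2.3.*

The upper bounds come from the following sampler. Its parameters are an integer $M\ge1$ and a random integer $L\in\{1,\dots,r\}$, both chosen in the proofs.

**Algorithm 1 (Multiscale Sparse Sampler).**

1. A *label* is a random pair $(\ell,y)$. Here $\ell=2^UL$ with $U$ uniform on $\{1,\dots,M\}$. The number $y$ is uniform on $[0,\frac12)$, rounded down to a multiple of $\frac1{2N}$, where $N=\lceil\log\log n\rceil$. The variables $U,L,y$ are independent.
2. Give each possible label its own $\ell$ blocks of rows. Half have *weight* $(1+y)/\ell$ and half have weight $(1-y)/\ell$. If the label has probability $p$, its blocks of weight $v$ have $\lfloor pvn\rfloor$ rows each. Unused rows are zero.
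3. Each column draws a label. In each block of that label, it puts $\pm\sqrt v$ in a uniformly random row, where $v$ is the block's weight. Signs are uniform, and all choices are independent.

The columns have unit norm and at most $2^Mr$ non-zero entries.

**Remark 1 (Why many scales help).** A collision of two input coordinates adds a jump to the error. Small jumps add up to a Gaussian. Jumps comparable to $\epsilon$ can do more harm than a Gaussian of the same variance. Very large jumps do less, because they are rare. The sampler makes every input that produces harmful jumps also spend variance on very large ones. The exponent $\beta$ is where the two effects balance.

**Remark 2 (Scope).** The results concern the limit (2), and we have not optimised the constants. The upper bounds hold uniformly in $m$. Theorem 1 leaves out the single value $z=\sqrt3$.

### 2.2 Techniques of Independent Interest

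#### A Welch Bound for Sparse Vectors

Welch's bound [20] states that $\mathbb E\langle u,u'\rangle^2\ge1/n$ for independent copies of a random unit vector in $\mathbb R^n$. For sparse vectors, nearly this much comes from inner products of order at least $1/s$.

**Theorem 3.** Let $u,u'$ be independent copies of a random unit vector in $\mathbb R^n$ with at most $s$ non-zero entries. For $0<\tau<1/s$,
$$\mathbb E\big[\langle u,u'\rangle^2;\ |\langle u,u'\rangle|>\tau\big]\ \ge\ \frac{(1-\sqrt{s\tau})^4}{n}.$$

#### Jumps in the Error of Every Sparse Matrix

For $t>0$, let $\mathcal X_t$ be the law of $\sum_{l=1}^k g_le_{i_l}$. Here $k=\lceil\sqrt{2tn}\rceil$, the $i_l$ are uniform in $\{1,\dots,m\}$, the $g_l$ are standard normal, and all are independent.

For a probability measure $\nu$ on $(0,1]$, let
$$X_t=\sum_p a_pg_pg_p',$$
where $(a_p)$ is a Poisson process of intensity $t\,a^{-2}\nu(da)$ and the $g_p,g_p'$ are independent standard normals. The sum converges in $L^2$ and has variance $t$.

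**Theorem 4.** Take any sequence of $s$-sparse matrices $A_n$ in the regime (2). There are a subsequence and a probability measure $\nu$ on $(0,1]$, with $\nu([\frac1{4s},1])\ge\frac1{16}$, such that along the subsequence
$$\liminf\ \mathbb P_{x\sim\mathcal X_t}[A_n\text{ distorts }x]\ \ge\ \mathbb P\big[|X_t|>z\sqrt t\big]\qquad\text{for every }t>0.$$

#### Poisson Approximation for All Inputs

Fix the labels of the columns in Algorithm 1. More generally, consider any blocks $b$, with $n_b$ rows and weights $v_b$, where each column uses a fixed set of blocks of total weight $1$. For a unit vector $x$, put
$$Q=\sqrt{n/2}\,\big(\|Ax\|_2^2-1\big).$$
Then $A$ distorts $x$ exactly when $|Q|>z$. Let $e=(b,\{i,j\})$ range over blocks and pairs of distinct columns using them, and put $c_e=\sqrt{2n}\,v_bx_ix_j$.

**Theorem 5.** Suppose $n_b\ge n/R$ for all $b$, and let $\psi(\theta)=\sum_e(1-\cos\theta c_e)/n_b$. For $|\theta|\le T$,
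$$\big|\mathbb Ee^{\mathrm i\theta Q}-e^{-\psi(\theta)}\big|\le C_T\,R^2e^{RT^2/2}\,n^{-1/2},$$
where $C_T$ depends only on $T$.

### 2.3 Applications

#### Dimension Estimation

Fix $s$ and $\delta\le\frac14$, and let $\epsilon\to0$ with $m\epsilon^2\to\infty$. The function $\delta_s$ is non-increasing in $n$ and in $\epsilon$. By Theorem 2 and the bound $\underline\delta_s\ge\delta^*$, the least dimension with distortion probability at most $\delta$ is eventually
$$n=\Theta\left(\frac1{\epsilon^2}\Big(\log\frac1\delta+\frac1{\delta\log 2s}\Big)\right),$$
with absolute constants. By Theorem 1, sparsity independent of $\epsilon$ comes within any prescribed factor $1+\eta$ of the dense optimal dimension.

#### The Cost of Equal Magnitudes

The block construction of [12] has $s$ blocks of weight $1/s$, each with $\lfloor n/s\rfloor$ rows. Fix $j>z$ and take $x$ flat on $\lfloor\sqrt{2n}/(sj)\rfloor$ coordinates. By Theorem 5, $Q$ converges to a sum of $\mathsf{Poisson}(j^{-2})$ jumps of size $\pm j$.

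Having exactly one jump causes distortion. Letting $j\downarrow z$, the limiting worst-case distortion probability is at least $z^{-2}e^{-1/z^2}$, whatever the value of $s$.

## 3 Proofs

We use the following standard results.

- **Anderson [1].** Let $g$ be a centred Gaussian vector, $K$ a symmetric convex set and $w$ any vector. Then $\mathbb P[g+w\in K]\le\mathbb P[g\in K]$.
- **Carbery–Wright [6].** A non-zero quadratic polynomial $P$ in independent normals satisfies $\mathbb P[|P|\le y]\le C(y/\|P\|_{L^2})^{1/2}$.
- **Esseen [9, XVI.3].** Let $\mu$ be a probability measure and $\gamma$ a signed measure of mass $1$ with density bounded by $K$. Their masses on any interval differ by at most $C\int_{-T}^T|\hat\mu-\hat\gamma|\,|\theta|^{-1}d\theta+CK/T$.
- **Poisson limit for pairs [2, 17].** Among $k\to\infty$ i.i.d. samples, count the pairs of each of finitely many disjoint symmetric types. Suppose the expected counts converge, and the expected number of ways two counted pairs share a sample tends to $0$. Then the counts converge to independent Poisson variables.

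### 3.1 Proof of Theorem 1

In this subsection, constants $c,C>0$ depend only on $z$. Put
$$\kappa(y)=\frac{2(1-\cos y)}{y^2},\qquad f(v)=2\Phi(-z/\sqrt v),\qquad F(j)=\mathbb P[|Z+j|>z],$$
and
$$H(j)=\frac{F(j)-F(0)}{j^2}-\frac{F''(0)}2.$$
We extend these functions by continuity to $0$ and $\infty$. Note that $c\min(1,y^2)\le1-\kappa(y)\le\min(1,y^2)$. The function $H$ measures the first-order effect of replacing Gaussian variance by jumps of size $j$.

#### Step 1: The exponent

Direct differentiation gives $F''(0)=2z\varphi(z)$ and
$$\frac{e^{j^2/2}\,(F''(j)-F''(0))}{2z\varphi(z)}=\cosh zj-\frac jz\sinh zj-e^{j^2/2}=\sum_{k\ge0}\frac{(zj)^{2k}}{(2k)!}\,\alpha_k,$$
where $\alpha_k=1-2k/z^2-(2k-1)!!/z^{2k}$. The last term of $\alpha_k$ is log-convex in $k$, so $(\alpha_k)$ is concave. Also $\alpha_0=0$, $\alpha_1=1-3/z^2$ and $\alpha_k\to-\infty$. Finally,
$$j^2H(j)=\int_0^j(j-y)\big(F''(y)-F''(0)\big)\,dy,\qquad H(\infty)=-z\varphi(z)<0.$$

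If $z<\sqrt3$, then $\alpha_k<0$ for all $k\ge1$. Hence
$$H(j)\le-c\min(1,j^2).\tag{4}$$

If $z>\sqrt3$, the coefficients change sign once, from positive to negative. By Descartes' rule, so does $F''(j)-F''(0)$. Thus $j^2H(j)$ is first convex and increasing, then concave. So $H$ is positive on some interval $(0,j_0)$ and negative beyond it, with $H(j)\sim cj^2$ at zero.

For $z>\sqrt3$ and $0<\gamma<2$, let $\mathcal M(\gamma)=\int_0^\infty H(j)j^{-\gamma-1}dj$. By this sign pattern, $j_0^\gamma\mathcal M(\gamma)$ increases strictly from $-\infty$ to $+\infty$. So $\mathcal M$ has a unique zero $\beta$, and is positive on $(\beta,2)$.

Fourier inversion gives
$$H(j)=-\frac1\pi\int_0^\infty\theta\sin(z\theta)\,e^{-\theta^2/2}\big(1-\kappa(\theta j)\big)\,d\theta.$$
Therefore $\mathcal M(\gamma)$ is a negative multiple of
$$I_\gamma(z):=\int_0^\infty\theta^{1+\gamma}\sin(z\theta)e^{-\theta^2/2}d\theta=2^{\frac{1+\gamma}2}\,\Gamma\big(\tfrac{3+\gamma}2\big)\,ze^{-z^2/2}\,{}_1F_1\big(-\tfrac\gamma2;\tfrac32;\tfrac{z^2}2\big).$$
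The last equality follows by expanding the sine and applying Kummer's transformation. So $\beta$ is the unique root of (3).

All non-constant coefficients of ${}_1F_1(-\frac\beta2;\frac32;w)$ are negative, so it decreases in $w\ge0$. Hence
$$I_\beta(z')<0\qquad\text{for all }z'>z.\tag{5}$$

#### Step 2: The lower bound

Let $z>\sqrt3$, let $\nu$ be as in Theorem 4, and define the excess $E(t)=\mathbb P[|X_t|>z\sqrt t]-\delta^*(z)$. We construct a finite positive measure $w$, depending only on $z$, such that
$$\int E\,dw\ge c\,s^{-\beta}.\tag{6}$$

Given $(a_p,g'_p)$, the variable $X_t/\sqrt t$ is centred normal with variance $S_t=t^{-1}\sum_pa_p^2g_p'^2$. So $E(t)=\mathbb Ef(S_t)-f(1)$, and $\mathbb ES_t=1$.

*Large $t$.* Put $q=\int a^2d\nu\le1$. The cumulant formula for Poisson sums gives $\operatorname{Var}S_t=3q/t$ and, for $t\ge1$, $\mathbb E(S_t-1)^4\le132q/t^2$. Hence $\mathbb E|S_t-1|^3\le20q\,t^{-3/2}$.

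The derivatives $f''$ and $f'''$ are bounded, and $f''(1)=z\varphi(z)(z^2-3)/2>0$. By Taylor's formula, there is $K=K(z)$ such that
$$f''(1)\,q/t\le E(t)\le2f''(1)\,q/t\qquad(t\ge K).$$
Since $\beta<2$, there is $C_0=C_0(z)$ with
$$\int_K^\infty t^{\beta/2-1}E(t)\,dt\le C_0E(K).\tag{7}$$

*All $t$ together.* The characteristic function of $X_t/\sqrt t$ is $\exp(-\frac{\theta^2}2v(\theta^2/t))$, where
$$v(u)=\int\frac{2\big(1-(1+ua^2)^{-1/2}\big)}{ua^2}\,\nu(da).$$
The integrand lies between $\max(0,1-u)$ and $\min(1,2/(ua^2))$. As $\nu([\frac1{4s},1])\ge\frac1{16}$, we get $v(u)\le\frac{31}{32}$ for $u\ge64s^2$.

To make the next integrals converge absolutely, replace $S_t$ by $\rho+(1-\rho)S_t$, where $0<\rho\le\frac12$. Call the new excess $E_\rho$. The function $v$ becomes
$$v_\rho(u)=\rho+(1-\rho)\,v\big((1-\rho)u\big)\in[\max(\rho,1-u),1],$$
and $v_\rho(u)\le\frac{63}{64}$ for $u\ge128s^2$. By Fourier inversion,
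$$E_\rho(t)=\frac2\pi\int_0^\infty\frac{\sin z\theta}\theta\Big(e^{-\theta^2/2}-e^{-\theta^2v_\rho(\theta^2/t)/2}\Big)d\theta.$$
Integrate against $t^{\beta/2-1}dt$, substitute $u=\theta^2/t$, and exchange the integrals:
$$\int_0^\infty t^{\beta/2-1}E_\rho(t)\,dt=\frac2\pi\int_0^\infty u^{-\beta/2-1}\big(\Psi(1)-\Psi(v_\rho(u))\big)\,du,\tag{8}$$
where $\Psi(v)=\int_0^\infty\theta^{\beta-1}\sin(z\theta)e^{-v\theta^2/2}d\theta$.

By (5), $\Psi'(v)=-\frac12v^{-1-\beta/2}I_\beta(z/\sqrt v)>0$ on $(0,1)$. So the integrand on the right of (8) is non-negative, and the range $u\ge128s^2$ contributes at least $cs^{-\beta}$.

We may let $\rho\to0$, because $|E_\rho(t)|\le\min(1,C/t)$. Together with (7), this proves (6) when $w$ has density $t^{\beta/2-1}$ on $(0,K)$ and an atom of mass $C_0$ at $K$.

Now draw $t$ from the normalised measure $w$, and then $x$ from $\mathcal X_t$. By averaging, some fixed $s$-sparse $A_n$ distorts this input with probability at most $\delta_s(m,n,\epsilon)+1/n$. Pass to a subsequence realising $\underline\delta_s(z)$. Theorem 4, Fatou's lemma and (6) give $\underline\delta_s(z)\ge\delta^*(z)+cs^{-\beta}$.

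#### Step 3: The error of Algorithm 1

Fix $M$, the law of $L$, and a unit vector $x$. Every $o(1)$ below is uniform in $x$ and $m$.

Call an index $i$ *large* if $|x_i|>n^{-1/8}$, and *small* otherwise. Let $\mathcal L$ be the collection of labels of the large columns, before rounding. Define a jump size $J=BV$ as follows.

- Draw indices $I,I'$ independently, with $\mathbb P[I=i]=x_i^2$.
- Set $B=\infty$ if both are large, and $B=\sqrt{2n}\,|x_Ix_{I'}|$ otherwise.
- If exactly one is large, take its unrounded label. Otherwise take a fresh unrounded label. Choose one of the label's weights with probability equal to that weight, and call it $V$.

Without conditioning on $\mathcal L$, we have
$$J=\frac{BY}{2^UL},\tag{9}$$
where $B,Y,U,L$ are independent and $Y$ has density $y$ on $[\frac12,\frac32]$.

Put $D(\theta)=\mathbb E[1-\kappa(\theta J)\mid\mathcal L]\in[0,1]$. We claim that, uniformly for bounded $\theta$,
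$$\mathbb Ee^{\mathrm i\theta Q}=\mathbb E\exp\Big(-\frac{\theta^2}2\big(1-D(\theta)\big)\Big)+o(1).\tag{10}$$

Choose $R=O(N)$ so that all blocks have at least $n/R$ rows and all labels $\lambda$ have probability $p(\lambda)\ge1/R$. Given the column labels $\lambda_i$, Theorem 5 applies with error $o(1)$, and
$$\psi(\theta)=\frac{\theta^2}2\sum_{i\ne j}x_i^2x_j^2\,\frac{\mathbf 1[\lambda_i=\lambda_j]}{p(\lambda_i)}\sum_{b\text{ of }\lambda_i}v_b\,\kappa\big(\theta\sqrt{2n}\,x_ix_jv_b\big)+o(1).$$

Changing the label of a small column $j$ changes the sum over $i\ne j$ by at most $2Rx_j^2$. By the Efron–Stein inequality, its variance given $\mathcal L$ is $O(R^2n^{-1/4})$. So we may replace it by its conditional mean.

The result differs from $\frac{\theta^2}2(1-D(\theta))$ by three negligible terms.

- There are at most $n^{1/2}$ pairs of large indices, and each adds $O(R/n)$ to $\psi$.
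- The diagonal terms with small $i=j$ have total mass at most $n^{-1/4}$.
- Undoing the rounding costs $O(1/N)$, because $y\kappa'(y)$ is bounded.

This proves (10).

#### Step 4: Two estimates

Put $d=\mathbb E\min(1,J^2)$. We prove
$$\mathbb P[|Q|>z]\le\delta^*(z)+\mathbb EH(J)+C_1d^{3/2}+o(1),\tag{11}$$
and, for each $0<\eta\le z/2$,
$$\mathbb P[|Q|>z]\le\delta^*(z)-c_2d+C\eta+C_\eta/M+o(1).\tag{12}$$
The constants do not depend on $M$ or on the law of $L$.

*Proof of (11).* As $H$ is bounded, we may assume $d\le\frac1{64}$. Let $\mu=\sum_{i\text{ large}}x_i^2$. Then $\mu^2=\mathbb P[J=\infty]\le d$.

When $I,I'$ are both small, $J$ is independent of $\mathcal L$. Hence $\mathbb E[\min(1,J^2)\mid\mathcal L]\le d+2\mu\le3\sqrt d$. This conditional expectation has mean $d$, so
$$\mathbb ED(\theta)^2\le3(1+\theta^2)^2d^{3/2}.\tag{13}$$

Write $J=YJ_0$. Since $Y$ has a density, $\theta^2\,\mathbb E_Y\kappa(\theta YJ_0)\ge c\min(\theta^2,J_0^{-2})$. By Markov's inequality, with probability at least $\frac12$ both indices are small and $J_0^2\le16d$. Therefore, for every $\mathcal L$,
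$$\theta^2\big(1-D(\theta)\big)\ge c\min(\theta^2,1/d).\tag{14}$$

Let $\gamma$ be the signed measure with density
$$\varphi(y)+\mathbb E\Big[\frac{\varphi(y+J)+\varphi(y-J)-2\varphi(y)}{2J^2}-\frac{\varphi''(y)}2\Big].$$
This density is bounded by an absolute constant. Its mass outside $[-z,z]$ is $\delta^*(z)+\mathbb EH(J)$, and
$$\hat\gamma(\theta)=e^{-\theta^2/2}\big(1+\tfrac{\theta^2}2\mathbb ED(\theta)\big).$$

For $|\theta|\le d^{-1/2}$, Taylor's formula with (13) and (14) shows that $\hat\gamma$ differs from the main term of (10) by at most $Cd^{3/2}\theta^4(1+\theta^2)^2e^{-c\theta^2}$. For larger $|\theta|$, both are at most $Ce^{-c/d}$.

Apply Esseen's inequality with $T=\min(d^{-2},T_0)$, where $T_0$ is fixed. The error in (10) contributes $o(1)$ to the integral: near zero it is also $O(\theta^2)$, since $\mathbb EQ=0$ and $\mathbb EQ^2\le1+o(1)$. The total error is at most $Cd^{3/2}+C/T_0+o(1)$. As $T_0$ is arbitrary, (11) follows.

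*Proof of (12).* Take a smooth $\chi$ with $\mathbf 1_{[-z+\eta,z-\eta]}\le\chi\le\mathbf 1_{[-z,z]}$. For $y>0$ we have $|\kappa(y)-\mathbf 1[y<1]|\le C\min(y^2,y^{-2})$. Averaging over $U$ in (9) therefore gives
$$\mathbb E|D(\theta)-D(1)|\le C\big(1+\big|\log|\theta|\big|\big)/M.$$
Integrating (10) against $\hat\chi$, we obtain
$$\big|\mathbb E\chi(Q)-\mathbb E\chi\big(\sqrt{1-D(1)}\,Z\big)\big|\le C_\eta/M+o(1),$$
with $Z$ independent of $\mathcal L$. For $0\le v\le1$,
$$1-\mathbb E\chi(\sqrt vZ)\le f(v)+C\eta\le f(1)-c(1-v)+C\eta.$$
Since $\mathbb ED(1)\ge cd$, this proves (12).

#### Step 5: Choosing $L$

We choose $L$ so that, for all $b\in[0,\infty]$,
$$\mathbb EH(b/L)\le-c_1\big(\mathbb E\min(1,b^2/L^2)\big)^{5/4}+\xi.\tag{15}$$
For $z<\sqrt3$, take $L=1$. Then (4) gives (15) with $\xi=0$.

For $z>\sqrt3$ we obtain $\xi=Cr^{-\beta}$. Let $\beta'=\min(\frac54\beta,1+\frac\beta2)\in(\beta,2)$. Let $\Lambda$ have density $c_0(t^{\beta-1}-t^{\beta'-1})$ on $(0,1)$. Then
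$$\mathbb EH(y/\Lambda)=c_0\,y^\beta\int_0^\infty H(j)\,\omega_y(j)\,j^{-\beta-1}dj,\qquad\omega_y(j)=\big(1-(y/j)^{\beta'-\beta}\big)_+.$$

Since $\mathcal M(\beta)=0$, we may replace $\omega_y(j)$ by $\omega_y(j)-\omega_y(j_0)$. The function $\omega_y$ is non-decreasing and eventually strictly increasing. By the sign pattern of $H$, the integral is negative for every $y>0$.

As $y\to0$, the expectation equals $-c_0\mathcal M(\beta')y^{\beta'}+O(y^2)$, where $\mathcal M(\beta')>0$. As $y\to\infty$, it tends to $H(\infty)<0$. By continuity,
$$\mathbb EH(y/\Lambda)\le-c\min(1,y)^{\beta'}\le-c\min(1,y)^{5\beta/4}.\tag{16}$$
Direct integration gives
$$\mathbb E\min(1,y^2/\Lambda^2)\le C\min(1,y)^\beta.\tag{17}$$

Set $L=1$ if $r\Lambda<1$. Otherwise round $r\Lambda$ at random to an adjacent integer, preserving its mean. Then $r\Lambda/2\le L\le r$.

The functions $H$, $jH'$ and $j^2H''$ are bounded. So $t\mapsto H(b/t)$ has second derivative $O(t^{-2})$, uniformly in $b$. By (17),
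$$\big|\mathbb EH(b/L)-\mathbb EH\big(b/(r\Lambda)\big)\big|\le C\,\mathbb E\min\big(1,(r\Lambda)^{-2}\big)\le Cr^{-\beta}.$$
Now (16) and (17) with $y=b/r$ prove (15).

#### Step 6: Choosing $M$

By (9), (15) and Jensen's inequality, $\mathbb EH(J)\le-c_1d^{5/4}+\xi$.

Put $d_0=(c_1/C_1)^4$. Choose $\eta$, and then $M$, so that $C\eta+C_\eta/M\le c_2d_0$. These choices depend only on $z$. Use (11) when $d\le d_0$ and (12) when $d>d_0$. In both cases
$$\mathbb P[|Q|>z]\le\delta^*(z)+\xi+o(1).$$

Part (a) follows with $s_0=2^M$. The upper bound in (b) follows with $r=\lfloor s/2^M\rfloor$, after enlarging $C(z)$ to cover $s<2^M$. ∎

### 3.2 Proof of Theorem 2

Constants in this subsection are absolute.

*Lower bound.* Let $\nu$ be as in Theorem 4. Take $0<\tau\le1$ and $t=\tau^2/z^2$. The number of indices $p$ with $a_p\ge\tau$ and $|g'_p|\ge1$ is Poisson with mean
$$2\Phi(-1)\,z^{-2}\tau^2\int_{[\tau,1]}a^{-2}d\nu\ \le\ 1.$$
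If there is such an index, then $X_t$ is conditionally normal with variance at least $\tau^2=z^2t$. Hence
$$\mathbb P[|X_t|>z\sqrt t]\ge c\,z^{-2}\tau^2\int_{[\tau,1]}a^{-2}d\nu.$$

Draw $\log\tau$ uniformly from $[-\log8s,0]$. The right side averages to
$$\frac{c}{2z^2\log8s}\int\Big(1-\frac1{64s^2a^2}\Big)_+d\nu\ \ge\ \frac{3c}{128\,z^2\log8s}.$$
We conclude as at the end of Step 2.

*Upper bound.* For $s=1$, hashing with random signs has distortion probability at most $z^{-2}$. For $s\ge2$, use Algorithm 1 with $L=1$ and $M=\lfloor\log_2s\rfloor$.

Given $\mathcal L$, let $W$ be the symmetric compound Poisson variable whose jumps of size $j<\infty$ have rate $j^{-2}\,\mathbb P[J\in dj\mid\mathcal L]$. Its characteristic function is the main term of (10). Testing against a smooth cutoff gives
$$\mathbb P[|Q|>z]\le\mathbb P[|W|>z/2]+o(1).$$

By (9), $\mathbb P[y<J\le2y]\le1/M$ for every $y>0$. Split $W=W_1+W_2+W_3$ according to whether the jump size lies in $(0,1/z]$, $(1/z,z]$ or $(z,\infty)$.

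- The conditional variance of $W_1$ is at most $1$. Bernstein's inequality gives $\mathbb P[|W_1|>z/4]\le2e^{-z^2/35}$.
- We have $\mathbb EW_2^4\le3\,\mathbb P[1/z<J\le z]+\mathbb E[J^2;J\le z]\le Cz^2/M$. So $\mathbb P[|W_2|>z/4]\le C/(z^2M)$.
- We have $\mathbb P[W_3\ne0]\le\mathbb E[J^{-2};J>z]\le C/(z^2M)$.

Adding the three bounds completes the proof. ∎

### 3.3 Proof of Theorem 3

Let $\Sigma=\mathbb Euu^T$, $f_i=\mathbb P[u_i\ne0]$ and $\rho=\sqrt{s\tau}$. Then $\sum_i\Sigma_{ii}=1$ and $\sum_if_i\le s$. So the set $S=\{i:\Sigma_{ii}\ge\rho f_i/s\}$ satisfies $\sum_{i\in S}\Sigma_{ii}\ge1-\rho$.

Put $G=\langle u,u'\rangle$ and $G'=\sum_{i\in S}u_iu_i'$. Then
$$\alpha:=\mathbb EG'^2=\sum_{i,j\in S}\Sigma_{ij}^2\ge\sum_{i\in S}\Sigma_{ii}^2\ge\frac{(1-\rho)^2}n,\qquad \mathbb EGG'=\sum_{i\in S}\sum_j\Sigma_{ij}^2\ge\alpha.$$
By Cauchy–Schwarz,
$$\mathbb E|G'|\le\sum_{i\in S}(\mathbb E|u_i|)^2\le\sum_{i\in S}f_i\Sigma_{ii}\le\frac s\rho\,\alpha.$$
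Splitting $\mathbb EGG'$ according to whether $|G|\le\tau$ gives
$$\alpha\le\rho\alpha+\big(\alpha\,\mathbb E[G^2;|G|>\tau]\big)^{1/2}.$$
Hence $\mathbb E[G^2;|G|>\tau]\ge(1-\rho)^2\alpha\ge(1-\rho)^4/n$. ∎

### 3.4 Proof of Theorem 4

Let $G$ be the Gram matrix of the $k$ sampled columns. Since $k^2/m\to0$, the sampled indices are distinct with probability tending to one. In that case
$$\|A_nx\|_2^2-\|x\|_2^2=P:=g^T(G-I)g.$$
Also $\epsilon\|x\|_2^2\to2z\sqrt t$ in probability. It therefore suffices to prove
$$\limsup\mathbb P[|P|\le2y]\le\mathbb P[|X_t|\le y]\qquad\text{for all }t,y>0.\tag{18}$$
None of the subsequences chosen below depends on $t$ or $y$.

*Two degenerate cases.* Given $G$, we have $\mathbb EP^2\ge2\|G-I\|_F^2$. If $\|G-I\|_F\to\infty$ in probability, the left side of (18) is zero by Carbery–Wright, and any admissible $\nu$ works.

This happens along a subsequence if a non-vanishing fraction of the columns have norms bounded away from $1$. So assume that a fraction $1-o(1)$ of the columns have norm $1+o(1)$, uniformly. Call these columns *regular*. Let $u$ be a random regular column, normalised to unit length, and put $\Sigma=\mathbb Euu^T$.

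Suppose $n\|\Sigma\|_F^2\to\infty$ along a subsequence. With probability tending to one, the sample has at least $k'=\lfloor k/2\rfloor$ regular columns. For $k'$ independent copies of $u$, the sum $\sum_{i\ne j}\langle u_i,u_j\rangle^2$ has mean $\mu=k'(k'-1)\|\Sigma\|_F^2\to\infty$. Its variance is at most
$$2\mu+4k'^3\,\mathbb E(u^T\Sigma u)^2\le2\mu+4k'^3\|\Sigma\|_F^3=O(\mu^{3/2}).$$
So again $\|G-I\|_F\to\infty$ in probability. From now on, assume $\|\Sigma\|_F^2=O(1/n)$.

*The measure $\nu$.* Call a regular column *good* if $u^T\Sigma u\le n^{-3/4}$. Since $\mathbb Eu^T\Sigma u=\|\Sigma\|_F^2$, a fraction $1-o(1)$ of all columns are good. For independent normalised good columns $u,u'$, define
$$\nu_n(da)=n\,a^2\,\mathbb P\big[|\langle u,u'\rangle|\in da\big].$$
These measures on $[0,1]$ have bounded mass. Pass to a subsequence along which they converge weakly to a measure $\nu^*$.

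By Theorem 3, $\nu^*([\tau,1])\ge(1-\sqrt{s\tau})^4$ for $0<\tau<1/s$. In particular $\nu^*((0,1])\ge1$ and $\nu^*([\frac1{4s},1])\ge\frac1{16}$. Choose a probability measure $\nu\le\nu^*$ on $(0,1]$ that keeps the second property.

*Isolated collisions.* Fix $\tau>0$ that is not an atom of $\nu^*$. Call two sample positions a *$\tau$-edge* if both columns are good and their normalised inner product exceeds $\tau$ in absolute value.

A given pair is a $\tau$-edge with probability $O(1/n)$. Conditionally on either of its columns, this probability is $O(n^{-3/4})$. So the expected number of adjacent $\tau$-edges is $O(k^3n^{-7/4})=o(1)$.

By the Poisson limit for pairs, the absolute inner products $a_p$ on the $\tau$-edges converge to a Poisson process on $(\tau,1]$ of intensity $t\,a^{-2}\nu^*(da)$.

The same count applies to every smaller threshold. Hence the $\tau$-edges are disjoint with probability tending to one, and inner products between endpoints of different $\tau$-edges tend to zero in probability. The diagonal entries of $G-I$ at these endpoints also tend to zero.

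*Discarding the rest of the form.* Condition on the sampled columns and on all Gaussian coefficients outside the edges. Call the remaining coefficients $g_p,g_p'$, absorbing signs into $g_p'$. Up to a term tending to zero in probability,
$$P=\sum_p\big(2a_pg_pg_p'+b_pg_p+b_p'g_p'\big)+b_0,$$
where $b_p,b_p',b_0$ are fixed by the conditioning.

Given $g'$, this expression is normal with variance $\sum_p(2a_pg_p'+b_p)^2$. Its probability of lying in a symmetric interval can only increase if we set its mean to zero. That probability is then a decreasing function of the variance. By Anderson's inequality, its average over $g'$ can only increase if we set all $b_p$ to zero. Therefore, for every $y'>y$,
$$\limsup\mathbb P[|P|\le2y]\le\mathbb P\big[|X_t^{*,\tau}|\le y'\big],$$
where $X_t^{*,\tau}$ is defined like $X_t$, from the restriction of $\nu^*$ to $(\tau,1]$.

As $\tau\to0$, these variables converge in law to $X_t$ plus an independent variable. Since $X_t$ is a mixture of centred normals, dropping that variable can only increase the probability of $[-y',y']$. Letting $y'\downarrow y$ proves (18). ∎

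### 3.5 Proof of Theorem 5

Following Tikhomirov's method [19], we derive a differential equation for $\phi(\theta)=\mathbb Ee^{\mathrm i\theta Q}$. Implied constants depend only on $T$.

Let $h_{ib}$ and $\sigma_{ib}$ be the row and sign of column $i$ in block $b$. The columns have unit norm, so
$$Q=\sum_ec_e\zeta_e,\qquad\zeta_e=\sigma_{ib}\sigma_{jb}\mathbf 1[h_{ib}=h_{jb}],\qquad\phi'(\theta)=\mathrm i\sum_ec_e\,\mathbb E[\zeta_ee^{\mathrm i\theta Q}].$$

Fix $e=(b,\{i,j\})$ with $|x_j|\le|x_i|$. Let $Q_e$ collect the terms of $Q$ that involve neither $(i,b)$ nor $(j,b)$. For a row $h$ of block $b$, put
$$Y_h=\sqrt{2n}\,v_b\sum_{l\ne i,j}x_l\sigma_{lb}\mathbf 1[h_{lb}=h],$$
where the sum is over columns using $b$. Then $\mathbb EY_h^2\le2R$, and
$$Q=Q_e+\sigma_{ib}x_iY_{h_{ib}}+\sigma_{jb}x_jY_{h_{jb}}+c_e\zeta_e.$$

Write $p=\theta x_iY_{h_{ib}}$, $q=\theta x_jY_{h_{ib}}$ and $q'=\theta x_jY_{h_{jb}}$. Averaging over the two signs gives
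$$\mathbb E[\zeta_ee^{\mathrm i\theta Q}]=\frac1{n_b}\,\mathbb E\Big[e^{\mathrm i\theta Q_e}\big(\mathrm i\sin(\theta c_e)\cos p\cos q-\cos(\theta c_e)\sin p\sin q\big)\Big],$$
$$\phi(\theta)=\mathbb E\big[e^{\mathrm i\theta Q_e}\cos p\cos q'\big]+O(|c_e|/n_b).$$

Each of $\mathbb E|pq|$, $\mathbb Eq^2$, $\mathbb Eq'^2$ and $|c_e|/n_b$ is $O(R|x_ix_j|)$. Hence
$$\mathbb E[\zeta_ee^{\mathrm i\theta Q}]=\frac1{n_b}\Big(\mathrm i\sin(\theta c_e)\,\phi(\theta)+O(R|x_ix_j|)\Big).$$

Since $\sum_e|c_ex_ix_j|\le\sqrt{2n}$, summing over $e$ gives
$$\phi'=-\psi'\phi+O(R^2n^{-1/2}).$$
Finally, $\sum_ec_e^2/n_b\le R$, so $0\le\psi\le RT^2/2$. Integrating $(\phi e^\psi)'$ from $0$ to $\theta$ proves the theorem. ∎

## 4 Conclusion

At a fixed confidence level, sparsity independent of the tolerance suffices to approach the dense optimum. It attains the optimum when the distortion probability exceeds $2\Phi(-\sqrt3)$. Below that level, the excess has exact order $s^{-\beta}$.

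Three questions remain open: the least $s_0(z)$ in Theorem 1(a), the value $z=\sqrt3$, and the behaviour when $s$ is of order $1/\epsilon$.
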